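# Rank-1 Sketches with Sharp Dimension-Free Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a rank-1 randomized mirror projection whose regret over the spectrahedron depends on the singular values of the gains instead of the dimension $n$. If the $k$th singular value of every gain is at most $s_k$, where $1=s_1\ge s_2\ge\cdots$, the expected regret after $T$ steps is at most $\sqrt{2T(H+2\log H+11)}$, where $H=\sum_k s_k^2/k$. For large $T$, a lower bound shows that this order is optimal for every $s$, and that the leading constant is optimal as $H\to\infty$. For gains bounded only in operator norm, we improve the bound $\sqrt{6T\log(4n)}$ of Carmon, Duchi, Sidford and Tian to $\sqrt{2T\log(4n)}$ for their own sketch. A second sketch attains $\sqrt{T(2\log n-\log\log n+O(1))}$ for $T\ge\log^3n$. This is optimal up to the $O(1)$ term, and for large $n$ it is below the bound of exact matrix multiplicative weights. Each step needs one run of the Lanczos method.

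## 1 Introduction

Let $\Delta_n$ be the spectrahedron, consisting of the positive semidefinite $n\times n$ matrices of trace one. In step $t$ of the online eigenvector problem, a player selects $X_t\in\Delta_n$, then sees a symmetric gain matrix $G_t$ and collects $\langle G_t,X_t\rangle$. The regret is
$$R_T:=\lambda_{\max}\Big(\sum_{t=1}^TG_t\Big)-\sum_{t=1}^T\langle G_t,X_t\rangle .$$
For a step size $\eta>0$, write $Y_t:=\eta\sum_{i<t}G_i$. Matrix multiplicative weights (MMW) plays $e^{Y_t}/\operatorname{tr}e^{Y_t}$ and has regret at most $\sqrt{2T\log n}$ when $\|G_t\|_\infty\le1$ (Tsuda et al., 2005; Warmuth and Kuzmin, 2008).

To avoid forming the matrix exponential, Carmon et al. (2019) play the projection onto $e^{Y_t/2}u_t$, where $u_t$ is a fresh Gaussian vector. A rank-1 player cannot succeed against an adversary who sees the current action, so we adopt their assumption.

**Assumption 1.** *The gain $G_t$ and the action $X_t$ are conditionally independent given all earlier gains and actions.*

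Their main theorem bounds the regret of the expected actions by
$$\frac{\log(4n)}{\eta}+\frac{3\eta}{2}\sum_{t=1}^T\|G_t\|_\infty^2, \tag{1}$$
which gives $\mathbb ER_T\le\sqrt{6T\log(4n)}$ for gains of norm at most one.

**The challenge of dimension.** The bound (1) loses a factor of about $\sqrt3$ against MMW. Like the MMW bound, it also charges $\log n$ however quickly the singular values of the gains decay. To describe this decay, call a sequence $1=s_1\ge s_2\ge\dots\ge s_n\ge0$ a *profile*, and set
$$H(s):=\sum_{k=1}^n\frac{s_k^2}{k},\qquad \|G\|_s^2:=\max_{k\le n}\frac{\sum_{i\le k}\sigma_i(G)^2}{\sum_{i\le k}s_i^2}.$$
If $\sigma_k(G)\le s_k$ for all $k$, then $\|G\|_s\le1$. Always $1\le H(s)\le\log(en)$, and for the all-ones profile $\|\cdot\|_s$ is the operator norm. We show that $H(s)$ is the correct replacement for $\log n$.

**Our approach.** We replace the exponential by an increasing function $\phi$ adapted to the profile. The player uses the vector $\phi(Y_t-cI)^{1/2}u_t$, with the scalar $c$ chosen to make it a unit vector. As in Carmon et al., the expected action is the gradient of a spectral function. Our main tool is a bound on the Hessian of this function that loses no constant factor to sketching. It follows from a coupling of size-biased $\chi^2$ variables. With $H=H(s)$, a suitable $\phi$ improves (1) to
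$$\frac{H+2\log H+5}{\eta}+\frac{\eta}{2}\Big(1+\frac1H\Big)\sum_{t=1}^T\|G_t\|_s^2 .$$
A tournament adversary gives a matching lower bound. For gains with $\sigma_k(G_t)\le s_k$, $n\ge2$ and $T$ large, the minimax regret is therefore $\Theta(\sqrt{TH})$, and it is $(1+o(1))\sqrt{2TH}$ as $H\to\infty$.

**Application to online PCA.** Three cases illustrate the results.

- Suppose $\|G_t\|_\infty\le1$ and $\|G_t\|_2^2\le r$, as when the gains have rank at most $r$. The profile with $r$ ones gives regret $(1+o(1))\sqrt{2T\log r}$ as $r\to\infty$, in every dimension.
- Suppose $\sigma_k(G_t)\le1/\log(ek)$. Then $H\le2$, and the regret is below $6\sqrt T$ in every dimension. The entropy, rank and Schatten-norm bounds surveyed below are all at least of order $\sqrt{T\log n/\log\log n}$ here.
- Suppose only $\|G_t\|_\infty\le1$. The factor $3$ in (1) can be removed without changing the algorithm. Letting $\phi$ vary with time also attains the second term of the minimax regret, which the MMW bound misses.

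**Application to matrix martingales.** The regret bound yields an inequality for the largest eigenvalue of a matrix martingale, with $H(s)$ in place of $\log n$ and an optimal leading constant.

**Paper outline.** Section 2 states the regret bounds and proves the Hessian bound. Section 3 treats computation. Section 4 gives the lower bound and the martingale inequality, and Section 5 discusses what remains open. The appendices contain the remaining proofs.

### 1.1 Related work

The closest work is Carmon et al. (2019). From it we take the idea of analyzing the averaged sketch as a mirror projection, and the use of the Hessian formula of Lewis and Sendov (2001). Normalizing by a shift that depends on the sketch appears in Allen-Zhu and Li (2017), whose rank-3 sketch of $(cI-Y)^{-q}$ loses polylogarithmic factors against MMW. Without sketching, our rule is a matrix form of the implicitly normalized forecaster of Audibert and Bubeck (2009). Buzaglo et al. (2026) use a single matrix-vector product per step and linear memory, which is cheaper than our method. Their regret is $O(\sqrt{T\log n\log T})$ and requires an oblivious adversary.

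Dimension-free bounds are known for particular classes of gains. Rank-1 gains admit regret $O(\sqrt T)$ (Nie et al., 2016). Schatten-norm regularization gives $O(\sqrt{qT}\max_t\|G_t\|_q)$ for $q\ge2$ (Kakade et al., 2012). Kwon and Perchet (2016) prove $\sqrt{2eT\log r}$ for $r$-sparse gain vectors. Bansal and Liu (2026) establish the order $\sqrt{T\log(1+r)}$ for learning quantum states from rank-$r$ measurements. Srebro et al. (2011) show that nearly optimal regularizers exist in great generality, but define them through a supremum over martingales. Our result covers every profile, has the optimal leading constant, and is attained by an explicit rank-1 sketch. To our knowledge, this characterization is new even for players who compute full eigendecompositions.

Gong et al. (2025) use non-exponential matrix potentials to adapt to the relative entropy of the comparator. That entropy equals $\log n$ for the rank-1 comparators considered here. Time-dependent potentials are classical for vector experts (Cesa-Bianchi et al., 1996), including potentials that solve the heat equation (Kobzar et al., 2020). The $\log\log n$ saving corresponds to the "missing factor" in Hoeffding's inequality (Talagrand, 1995).

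### 1.2 Notation

We write $S_n$ for the real symmetric $n\times n$ matrices and $\langle A,B\rangle=\operatorname{tr}(AB)$. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order, and $\|\cdot\|_q$ is the Schatten $q$-norm. Note that $\|G\|_\infty\le\|G\|_s$. We set $\log_+p=\max\{\log p,0\}$. Since $\mathbb P(w\le\delta^2)\le\sqrt{2/\pi}\,\delta$ for $w\sim\chi^2_1$, we have
$$\mathbb E\log_+(1/w)\le2\sqrt{2/\pi}<1.6. \tag{2}$$

## 2 A rank-1 sketch for general links

A *link* is a $C^1$ function $\phi:\mathbb R\to(0,\infty)$ that is integrable at $-\infty$ and satisfies, for some positive constants $C,a,b$,
$$0<\phi'\le C(1+\phi),\qquad \phi(x)\ge ae^{bx}\quad\text{for }x\ge0 .$$
A link is an increasing bijection onto $(0,\infty)$. Hence, for $Y\in S_n$ and $u\ne0$, exactly one $c\in\mathbb R$ satisfies $u^T\phi(Y-cI)u=1$. With this $c$, define the randomized projection
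$$\mathsf P_u(Y):=xx^T\in\Delta_n,\qquad x=\phi(Y-cI)^{1/2}u .$$
The player draws independent $u_t\sim\mathcal N(0,I)$ and plays $X_t=\mathsf P_{u_t}(Y_t)$. The choice $\phi=\exp$ recovers the sketch of Carmon et al.

### 2.1 Expected regret bounds

Let $f(x):=\int_{-\infty}^x\phi$. Define the average projection and its potential by
$$\bar{\mathsf P}(Y):=\mathbb E_u\mathsf P_u(Y),\qquad \bar{\mathsf p}(Y):=\mathbb E_u\min_{c\in\mathbb R}\big\{c+u^Tf(Y-cI)u\big\}.$$
We write $\bar R_T$ for the regret of the actions $\bar X_t:=\bar{\mathsf P}(Y_t)$.

A *slope majorant* of $\phi$ is a continuous function $h$, with $0\le h\le C(1+\phi)$ for some $C$, such that
$$\phi(x)-\phi(y)\le(x-y)\,\frac{h(x)+h(y)}2\qquad\text{for all }x\ge y. \tag{3}$$
Letting $y\to x$ shows that $\phi'\le h$. If $\phi'$ is convex, then $h=\phi'$ is a slope majorant, because the trapezoid rule overestimates the integral of a convex function. With the same $c$ as in $\mathsf P_u(Y)$, put
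$$\bar{\mathsf K}(Y):=\mathbb E_u\big[h(Y-cI)^{1/2}uu^Th(Y-cI)^{1/2}\big].$$

**Proposition 1.** *Let $\phi$ be a link with slope majorant $h$. For all $Y,D\in S_n$ the following hold.*

1. *Gradient: $\bar{\mathsf p}$ is $C^2$ and $\nabla\bar{\mathsf p}=\bar{\mathsf P}$.*
2. *Smoothness: $\nabla^2\bar{\mathsf p}(Y)[D,D]\le\langle D^2,\bar{\mathsf K}(Y)\rangle$.*
3. *Range: $\bar{\mathsf p}(0)\le\min_c\{c+nf(-c)\}$, and $\bar{\mathsf p}(Y)\ge\lambda_{\max}(Y)-\mathbb E\,\phi^{-1}(1/w)$ with $w\sim\chi_1^2$.*

The proof is in Section 2.3. We now construct the link for a profile $s$. Let $H=H(s)$, $\theta=1/(2H^2)$ and
$$\kappa(p):=\min_{k:\,s_k>0}\Big\{\frac p{s_k^2}+\frac\theta k\Big\},\qquad p\ge0 .$$
Let $\psi$ be the continuous function that vanishes on $(-\infty,0]$ and solves $\psi'=\kappa(\psi)$ on $(0,\infty)$. The effective step size $\psi'/\psi$ is larger on directions of small weight. This is affordable because the adversary can move many directions at once only by small amounts.

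Finally, we smooth $\psi$. Let $\zeta$ have density $\frac1\pi\operatorname{sech}$, and set
$$\phi^s(x):=\mathbb E\,\psi(x-\tau\zeta),\qquad \tau:=\frac1{2\log(en)} .$$

**Theorem 1.** *Let $s$ be a profile and $H=H(s)$. With the link $\phi^s$, for every $\eta>0$ and all $G_1,\dots,G_T\in S_n$,*
$$\bar R_T\le\frac{H+2\log H+5}{\eta}+\frac\eta2\Big(1+\frac1H\Big)\sum_{t=1}^T\|G_t\|_s^2. \tag{4}$$
*In particular, if $\|G_t\|_s\le1$ for all $t$, a step size depending only on $H$ and $T$ gives*
$$\bar R_T\le\sqrt{2T\,(H+2\log H+11)}. \tag{5}$$

We prove Theorem 1 in Appendix A. For the operator norm we can also improve the lower-order terms. With $Z\sim\mathcal N(0,1)$, define
$$\phi_0(x):=e^x\operatorname{sech}(x/4),\qquad \phi_\rho(x):=\mathbb E\,\phi_0(x+\sqrt\rho\,Z)\quad(\rho\ge0).$$

**Theorem 2.** *Let $G_1,\dots,G_T\in S_n$.*

*(a) With $\phi=\exp$ and any $\eta>0$,*
$$\bar R_T\le\frac{\log(4n)}\eta+\frac\eta2\sum_{t=1}^T\|G_t\|_\infty^2 .$$
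*If $0\preceq G_t\preceq I$ for all $t$, then also $\bar R_T\le\frac{\log(4n)}\eta+\frac\eta2\lambda_{\max}\big(\sum_tG_t\big)$.*

*(b) Let $n\ge2$ and $\|G_t\|_\infty\le1$ for all $t$. Take $\eta=\sqrt{2\log(n)/T}$, and in step $t$ use the link $\phi_{\rho_t}$ with $\rho_t=\eta^2(T-t)$. Then*
$$\bar R_T\le\sqrt T\Big(\sqrt{2\log n}-\frac{\log\log n-9}{2\sqrt{2\log n}}\Big)+16\log n. \tag{6}$$

The proof is in Appendix B. Part (a) replaces the coefficients $3\eta/2$ and $3\eta$ in Theorem 1 of Carmon et al. by $\eta/2$, and removes their restriction $\eta\le1/6$. For $T\ge\log^3n$, the right side of (6) is $\sqrt{T(2\log n-\log\log n+O(1))}$. Its advantage over MMW is asymptotic and appears only for very large $n$.

**Corollary 1.** *Suppose Assumption 1 holds and the gains are integrable. Then $\mathbb ER_T=\mathbb E\bar R_T$, so the bounds of Theorems 1 and 2 hold in expectation for the rank-1 actions $X_t$.*

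*Proof.* Let $\mathcal F_{t-1}$ be generated by $G_1,\dots,G_t$ and $X_1,\dots,X_{t-1}$. Assumption 1 gives $\mathbb E[X_t\mid\mathcal F_{t-1}]=\bar X_t$. Hence $\mathbb E\langle G_t,X_t\rangle=\mathbb E\langle G_t,\bar X_t\rangle$. ∎

### 2.2 High-probability regret bounds

**Corollary 2.** *Suppose Assumption 1 holds and $\|G_t\|_\infty\le1$ for all $t$. With probability at least $1-\delta$,*
$$R_T\le\bar R_T+\sqrt{2T\log(1/\delta)} .$$

*Proof.* Given $\mathcal F_{t-1}$, the variable $\langle G_t,\bar X_t-X_t\rangle$ has mean zero and lies in an interval of length $2$. Apply the Azuma–Hoeffding inequality. ∎

### 2.3 Analyzing the average mirror projection

Write $Y=Q\operatorname{diag}(\lambda)Q^T$ and $w_i=(Q^Tu)_i^2$. The $w_i$ are independent $\chi_1^2$ variables, and $c=c(\lambda,w)$ solves
$$\sum_iw_i\,\phi(\lambda_i-c)=1. \tag{7}$$
The signs of the coordinates of $Q^Tu$ are uniform and independent of $w$. Averaging over them removes the off-diagonal entries, so
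$$\bar{\mathsf P}(Y)=Q\operatorname{diag}(\bar\phi)Q^T,\qquad \bar{\mathsf K}(Y)=Q\operatorname{diag}(\bar h)Q^T,$$
where
$$\bar\phi_i:=\mathbb E[w_i\phi(\lambda_i-c)],\qquad \bar h_i:=\mathbb E[w_ih(\lambda_i-c)] .$$
The next lemma is the step that avoids a loss in the constant.

**Lemma 1.** *If $\lambda_i>\lambda_j$, then $\displaystyle\frac{\bar\phi_i-\bar\phi_j}{\lambda_i-\lambda_j}\le\frac{\bar h_i+\bar h_j}2$.*

*Proof.* Multiplying the $\chi_1^2$ density by its argument gives the $\chi_3^2$ density. So if $\xi\sim\chi^2_2$ is independent of $w$, every measurable $g\ge0$ satisfies the standard size-bias identity
$$\mathbb E[w_k\,g(w)]=\mathbb E\,g(w+\xi e_k).$$
Use the same $w$ and $\xi$ for all $k$, and set $c_k=c(\lambda,w+\xi e_k)$ and $y_k=\lambda_k-c_k$. Then $\bar\phi_k=\mathbb E\phi(y_k)$ and $\bar h_k=\mathbb Eh(y_k)$.

The number $c_k$ is the root in $c$ of
$$\sum_lw_l\phi(\lambda_l-c)+\xi\,\phi(\lambda_k-c)=1 .$$
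The left side decreases in $c$ and is larger for $k=i$ than for $k=j$. Hence $c_i\ge c_j$, that is, $y_i-y_j\le\lambda_i-\lambda_j$. It follows that
$$\phi(y_i)-\phi(y_j)\le(\lambda_i-\lambda_j)\,\frac{h(y_i)+h(y_j)}2 .$$
Indeed, this follows from (3) when $y_i\ge y_j$, and otherwise the left side is negative. Now take expectations. ∎

We use the following result of Lewis and Sendov (2001, Theorems 3.3 and 4.2). Let $F:\mathbb R^n\to\mathbb R$ be permutation invariant and $C^2$. Then $Y\mapsto F(\lambda(Y))$ is $C^2$, with gradient $Q\operatorname{diag}(\nabla F(\lambda))Q^T$. If the eigenvalues are distinct, its second derivative in direction $D$ is
$$\sum_{i,j}\partial_{ij}F(\lambda)\,\tilde D_{ii}\tilde D_{jj}+\sum_{i\ne j}\frac{\partial_iF(\lambda)-\partial_jF(\lambda)}{\lambda_i-\lambda_j}\,\tilde D_{ij}^2,\qquad \tilde D=Q^TDQ. \tag{8}$$

*Proof of Proposition 1.* Let $F_w(\lambda)=\min_c\{c+\sum_iw_if(\lambda_i-c)\}$ and $F=\mathbb EF_w$, so that $\bar{\mathsf p}(Y)=F(\lambda)$. The objective is strictly convex in $c$, and (7) is its first-order condition.

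Since $f\ge0$ and $w_1\phi(\lambda_1-c(\lambda,w))\le1$, every fixed $c'\in\mathbb R$ satisfies
$$\lambda_1-\phi^{-1}(1/w_1)\le c(\lambda,w)\le F_w(\lambda)\le c'+\sum_iw_if(\lambda_i-c'). \tag{9}$$
The growth condition on $\phi$ and (2) show that $F_w(\lambda)$ is integrable. Taking expectations in (9) proves part 3.

Put $a_i=w_i\phi'(\lambda_i-c)$. Implicit differentiation of (7) gives $\partial_ic=a_i/\sum_la_l$, and therefore
$$\partial_iF_w=w_i\phi(\lambda_i-c)\in[0,1],\qquad \nabla^2F_w=\operatorname{diag}(a)-\frac{aa^T}{\sum_la_l}.$$
The entries of $\nabla^2F_w$ are bounded in absolute value by $\sum_la_l\le C(1+\sum_lw_l)$. By dominated convergence, $F$ is $C^2$ and $\nabla F=\bar\phi$. Since $\phi'\le h$, we also have $\nabla^2F\preceq\operatorname{diag}(\bar h)$. The function $F$ is permutation invariant, so part 1 follows.

If the eigenvalues are distinct, (8) and Lemma 1 give
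$$\nabla^2\bar{\mathsf p}(Y)[D,D]\le\sum_i\bar h_i\tilde D_{ii}^2+\sum_{i\ne j}\frac{\bar h_i+\bar h_j}2\tilde D_{ij}^2=\sum_i\bar h_i(\tilde D^2)_{ii}=\langle D^2,\bar{\mathsf K}(Y)\rangle .$$
The matrix averaged in $\bar{\mathsf K}(Y)$ is continuous in $Y$ and has trace at most $C(1+\|u\|_2^2)$. Thus $\bar{\mathsf K}$ is continuous, and the inequality extends to all $Y$. ∎

## 3 Efficient computation of the sketch

One Krylov space provides both the shift $c$ and the vector $x$. Using $\ell$ products with $Y$, the Lanczos method computes an orthonormal basis $V$ of $\operatorname{span}\{u,Yu,\dots,Y^{\ell-1}u\}$ and the tridiagonal matrix $J=V^TYV$. We apply the sketch to this small matrix:
$$\tilde{\mathsf P}_u(Y):=\tilde x\tilde x^T,\qquad \tilde x=V\phi(J-\tilde cI)^{1/2}V^Tu,$$
where $\tilde c$ is chosen so that $\|\tilde x\|_2=1$. Once $J$ is diagonalized, finding $\tilde c$ means solving a monotone scalar equation with at most $\ell$ terms. We count matrix-vector products and treat scalar computations as exact.

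**Proposition 2.** *There is a numerical constant $C$ with the following property. Let $\phi$ be any link used in Theorem 1 or 2, let $Y\in S_n$ and $\epsilon\in(0,1)$, and set $L=\log\big(n(2+\|Y\|_\infty)/\epsilon\big)$. If $\ell\ge C\sqrt{1+\|Y\|_\infty}\,L^{5/2}$, then*
$$\mathbb E_u\|\tilde{\mathsf P}_u(Y)-\mathsf P_u(Y)\|_1\le\epsilon .$$

We prove this in Appendix C. To apply it, suppose $\|G_t\|_\infty\le1$ and take $\epsilon=1/T$. If Assumption 1 holds for the approximate actions, their conditional means are within $1/T$ of $\bar X_t$ in trace norm. The proofs of Corollaries 1 and 2 then give the same upper bounds with $1$ added.

For the tuned step sizes, $\|Y_t\|_\infty=O(\sqrt{T\log(en)})$. Each step therefore uses $\tilde O(T^{1/4})$ products with $Y_t$, and average regret $\varepsilon$ costs $\tilde O(\varepsilon^{-2.5})$ products in total. Up to logarithmic factors, this equals the cost in Carmon et al.

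## 4 Lower bound and application to matrix martingales

Let $R_T^\star(s)$ be the smallest expected regret that a randomized player can guarantee against all fixed sequences with $\sigma_k(G_t)\le s_k$. The player may use actions of any rank and unlimited computation.

Let $m(N)$ be the expected maximum of $N$ independent standard Gaussians. We use the classical estimates (Cramér, 1946, §28.6)
$$m(N)^2\le2\log N,\qquad m(N)^2=2\log N-\log\log N+O(1)\quad(N\ge2). \tag{10}$$

**Theorem 3.** *For every profile $s$ and integer $N\ge2$,*
$$\liminf_{T\to\infty}\frac{R_T^\star(s)^2}T\ge m(N)^2\sum_{j\ge1:\,N^j\le n}s_{N^j}^2. \tag{11}$$
*Consequently, there are numerical constants $c_0,C_0>0$ such that, for $n\ge2$ and $H=H(s)$,*
$$\liminf_{T\to\infty}\frac{R^\star_T(s)^2}{2T}\ge\max\Big\{c_0H,\ H-C_0\sqrt{H\log(eH)}\Big\}. \tag{12}$$

*Proof.* We run the random-sign adversary of Cesa-Bianchi et al. (1997) as a tournament. Let $d=\lfloor\log_Nn\rfloor$. Let $S$ be the sum in (11), which we may assume is positive. All gains are diagonal. There are stages $j=d,d-1,\dots,1$, and stage $j$ lasts $t_j=\lfloor Ts_{N^j}^2/S\rfloor$ steps. Any remaining gains are zero.

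Stage $j$ starts with an ordered list of $N^j$ live coordinates, split into consecutive groups of $N$. In each step, every live coordinate receives an independent uniform sign times $s_{N^j}$, and all other coordinates receive zero. Thus $\sigma_k(G_t)\le s_k$ for every $k$. From each group, the coordinate with the largest gain *during that stage* survives, with ties broken by position. Survivors are listed in the order of their groups.

Each gain has mean zero given the past, so every player has expected reward zero. Which group of stage $j$ supplies the final survivor is decided by later signs, independently of the group maxima in stage $j$. The final survivor's expected gain in stage $j$ is therefore $s_{N^j}$ times the expected maximum of $N$ independent simple random walks of length $t_j$. By the central limit theorem and uniform integrability, its expected total gain is
$$(m(N)+o(1))\sum_{j=1}^ds_{N^j}\sqrt{t_j}=(m(N)+o(1))\sqrt{TS}.$$
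The gains do not depend on the player's actions, so some fixed sequence forces at least this much regret. This proves (11).

Grouping the indices $k\ge2$ into the intervals $(N^j,N^{j+1}]$ for $j\ge0$ gives $H\le1+(1+S)\log N$. By (10), the left side of (12) is then at least
$$\frac{m(N)^2}{2\log N}\,H-1-\log N= H-\frac{\log\log N+O(1)}{2\log N}\,H-1-\log N .$$
The choice $N=\lceil\exp\sqrt{H\log(eH)}\,\rceil$ gives the second term in (12). It also gives the first term when $H$ exceeds a numerical constant. For smaller $H$, the gains $\pm e_1e_1^T$ with random signs force regret $(1+o(1))\sqrt{T/(2\pi)}$, which suffices. ∎

The bound (12) matches (5) in order for every profile, and in the leading constant as $H\to\infty$. For the all-ones profile, take $N=n$ in (11). Together with (6) and (10), this shows that the lower and upper limits of $(R_T^\star)^2/T$ are both $2\log n-\log\log n+O(1)$.

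Regret bounds imply martingale inequalities by a standard argument (see Rakhlin and Sridharan, 2017).

**Corollary 3.** *Let $D_1,\dots,D_T\in S_n$ be square-integrable martingale differences. For every profile $s$, with $H=H(s)$,*
$$\mathbb E\,\lambda_{\max}\Big(\sum_{t=1}^TD_t\Big)\le\Big(2\,(H+2\log H+11)\sum_{t=1}^T\mathbb E\|D_t\|_s^2\Big)^{1/2}.$$

*Proof.* Apply (4) with $G_t=D_t$. Since $\bar X_t$ is predictable, $\mathbb E\langle D_t,\bar X_t\rangle=0$. Take expectations and optimize $\eta$ as in the proof of (5). ∎

The tournament gains are martingale differences, so the leading term $2H$ is optimal. The matrix Azuma inequality (Tropp, 2012) pays $\log n$. Intrinsic-dimension inequalities (Minsker, 2017) improve on it when the total variance has low effective rank. Corollary 3 constrains only the spectra of the individual increments, whose eigenvectors may depend arbitrarily on the past.

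## 5 Discussion

**Unknown profiles.** The bound (4) holds for all gains, but the player fixes $s$ in advance. We have not determined the cost of adapting to the best profile in hindsight.

**Lower-order terms.** For general profiles, (5) and (12) leave a gap of $O(\sqrt{H\log(eH)})$ in $(R_T^\star)^2/T$. For the all-ones profile, time-dependent links reduce the gap to $O(1)$. They may also help for other profiles.

**Positive gains.** The lower bound uses gains of both signs. Positive semidefinite gains with a decaying profile may admit a smaller leading constant.

**Finite precision.** The floating-point analysis of Carmon et al. applies unchanged to the algorithm in Theorem 2(a). For the other links, Proposition 2 assumes exact arithmetic.

## Appendix A. Proof of Theorem 1

The function $\kappa$ is positive, increasing, concave and piecewise linear, with $p\le\kappa(p)\le p+\theta$. Hence $\psi$ is well defined, convex and unbounded, and $\psi(x)\le\theta(e^x-1)$ for $x\ge0$.

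**Lemma 2.** *The function $\phi=\phi^s$ is a link with the following properties.*

1. *$\phi(x)\le e^{bx}$ for all $x\in\mathbb R$ and $1\le b\le\log(en)$.*
2. *$\phi^{-1}(p)\le H+1+\log(2H^2)+\log_+p$ for all $p>0$.*
3. *$h=2\kappa(\phi/2)$ is a slope majorant, and $s_k^2h\le\phi+2\theta s_k^2/k$ for every $k$.*

*Proof.* For $b\ge1$ we have $\psi(x)\le\theta e^{bx}$ on all of $\mathbb R$. Also $\mathbb Ee^{t\zeta}=1/\cos(\pi t/2)\le\sqrt2$ for $|t|\le1/2$. Since $b\tau\le1/2$ and $\theta\le1/2$, property 1 follows.

The function $\phi$ is smooth, and $\phi'(x)=\mathbb E\psi'(x-\tau\zeta)>0$. Linear inequalities between $\psi'$ and $\psi$ survive averaging, so
$$\phi'\le\frac\phi{s_k^2}+\frac\theta k\qquad\text{whenever }s_k>0. \tag{13}$$

Jensen's inequality gives $\phi\ge\psi$. Therefore
$$\phi^{-1}(p)\le\int_0^p\frac{dq}{\kappa(q)}\le\int_0^p\max_k\min\Big\{\frac{s_k^2}q,\frac k\theta\Big\}\,dq .$$
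For $(k-1)/\theta<y<k/\theta$, the last integrand exceeds $y$ exactly when $q<s_k^2/y$. It never exceeds $n/\theta$. Integrating over the level $y$ gives
$$\phi^{-1}(p)\le\int_0^{1/\theta}\min\{p,1/y\}\,dy+\sum_{k=2}^ns_k^2\log\frac k{k-1}\le1+\log_+\frac p\theta+\sum_{k=2}^n\frac{s_{k-1}^2}{k-1}.$$
This proves property 2. Properties 1 and 2, with (13) for $k=1$, show that $\phi$ is a link.

For property 3, fix $x>y$ and $k$ with $s_k>0$, and let $g=\phi/s_k^2+\theta/k$. By (13), $(\log g)'\le1/s_k^2$. The logarithmic mean is at most the arithmetic mean, so
$$\phi(x)-\phi(y)=s_k^2\big(g(x)-g(y)\big)\le s_k^2\,\frac{g(x)+g(y)}2\log\frac{g(x)}{g(y)}\le(x-y)\,\frac{g(x)+g(y)}2 .$$
Now minimize over $k$. A nonnegative concave function on $[0,\infty)$ is subadditive, so
$$\frac{\phi(x)-\phi(y)}{x-y}\le\kappa\Big(\frac{\phi(x)+\phi(y)}2\Big)\le\kappa\Big(\frac{\phi(x)}2\Big)+\kappa\Big(\frac{\phi(y)}2\Big).$$
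This is (3). The remaining claims follow from $h=\min_{k:s_k>0}\{\phi/s_k^2+2\theta/k\}$. ∎

*Proof of Theorem 1.* Fix $Y$ and $D$, and relabel the eigenvectors of $Y$ so that $\bar h_1\ge\dots\ge\bar h_n\ge0$. Since $\mathbb Ew_k=1$, Lemma 2.3 gives $s_k^2\bar h_k\le\bar\phi_k+2\theta s_k^2/k$. Also $\sum_k\bar\phi_k=1$. Proposition 1.2, von Neumann's trace inequality and summation by parts now give
$$\nabla^2\bar{\mathsf p}(Y)[D,D]\le\sum_k\bar h_k\,\sigma_k(D)^2\le\|D\|_s^2\sum_k\bar h_ks_k^2\le(1+2\theta H)\|D\|_s^2=\Big(1+\frac1H\Big)\|D\|_s^2 .$$
By Taylor's theorem and Proposition 1.1,
$$\bar{\mathsf p}(Y_{t+1})-\bar{\mathsf p}(Y_t)\le\eta\langle G_t,\bar X_t\rangle+\frac{\eta^2}2\Big(1+\frac1H\Big)\|G_t\|_s^2. \tag{14}$$

Lemma 2.1 with $b=\log(en)$ gives $nf(-1)\le1/e$. By Proposition 1.3, Lemma 2.2 and (2),
$$\bar{\mathsf p}(0)\le1+\frac1e,\qquad \bar{\mathsf p}(Y_{T+1})\ge\eta\,\lambda_{\max}\Big(\sum_tG_t\Big)-H-2\log H-2.6-\log2 .$$
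Since $3.6+1/e+\log2<5$, summing (14) over $t$ proves (4).

Optimizing $\eta$ gives (5), because for $H\ge1$
$$\Big(1+\frac1H\Big)(H+2\log H+5)=H+2\log H+6+\frac{2\log H+5}{H}\le H+2\log H+11 .\qquad∎$$

## Appendix B. Proof of Theorem 2

### B.1 Part (a)

For $\phi=\exp$ we may take $h=\phi$, so $\bar{\mathsf K}=\bar{\mathsf P}$. Proposition 1.2 becomes
$$\nabla^2\bar{\mathsf p}(Y)[D,D]\le\langle D^2,\bar{\mathsf P}(Y)\rangle\le\|D\|_\infty^2 .$$
Here $\bar{\mathsf p}(Y)=1+\mathbb E\log(u^Te^Yu)$. With $\gamma$ denoting Euler's constant, $\mathbb E\log w_1=-\gamma-\log2\ge-\log4$. Also $\mathbb E\log\|u\|_2^2\le\log n$. Hence
$$\bar{\mathsf p}(Y)-\bar{\mathsf p}(0)\ge\lambda_{\max}(Y)-\log(4n).$$
Telescoping as in Appendix A proves the first bound.

Now let $0\preceq G_t\preceq I$, and put $p(z)=\bar{\mathsf p}(Y_t+z\eta G_t)$. Since $G_t^2\preceq G_t$, we have $p''\le\eta p'$. Therefore $p'(z)\le e^{\eta z}p'(0)$ for $z\ge0$, and
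$$p(1)-p(0)\le(e^\eta-1)\langle G_t,\bar X_t\rangle .$$
Let $\Lambda=\lambda_{\max}(\sum_tG_t)\ge0$. Summing over $t$ gives
$$\sum_t\langle G_t,\bar X_t\rangle\ge\frac{\eta\Lambda-\log(4n)}{e^\eta-1}\ge\Big(1-\frac\eta2\Big)\Lambda-\frac{\log(4n)}\eta .\qquad∎$$

### B.2 Part (b)

If $\eta>1$, then $\bar R_T\le2T<4\log n$ and (6) holds trivially. So assume $\eta\le1$.

**The links.** The function $g=\log\phi_0$ satisfies $g'\in[\frac34,\frac54]$, $g''\in[-\frac1{16},0]$ and $|g'''|\le\frac1{32}$. We have $\phi_0''=(g'^2+g'')\phi_0$ and $\phi_0'''=(g'^3+3g'g''+g''')\phi_0$. It follows that
$$\tfrac34\phi_\rho\le\phi_\rho'\le\tfrac54\phi_\rho,\qquad 0\le\phi_\rho''\le\tfrac54\phi_\rho',\qquad \phi_\rho'''\ge0 \tag{15}$$
for $\rho=0$, and by averaging for all $\rho\ge0$.

Jensen's inequality gives $\phi_\rho\ge\phi_0$, and $\phi_0(x)\ge e^{3x/4}$ for $x\ge0$. Hence
$$\phi_\rho^{-1}(p)\le\tfrac43\log_+p. \tag{16}$$
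A Gaussian change of measure and $\int\operatorname{sech}(y/4)\,dy=4\pi$ give, for $\rho>0$,
$$\phi_\rho(x)=e^{x+\rho/2}\,\mathbb E\operatorname{sech}\Big(\frac{x+\rho+\sqrt\rho Z}4\Big)\le\sqrt{\frac{8\pi}\rho}\;e^{x+\rho/2}. \tag{17}$$
Thus each $\phi_\rho$ is a link, with slope majorant $\phi_\rho'$. Denote its primitive and potential by $f_\rho$ and $\bar{\mathsf p}_\rho$, and put
$$A_\rho(Y):=\operatorname{tr}\bar{\mathsf K}(Y)=\mathbb E\sum_iw_i\phi_\rho'(\lambda_i-c)\le\tfrac54 .$$

**Changing the matrix.** Fix $w$ and perturb $Y$ by at most $\eta$ in operator norm. Each $\lambda_i$ moves by at most $\eta$, by Weyl's inequality. So does $c$, by monotonicity in (7). Since $0\le(\log\phi'_\rho)'\le5/4$, the quantity $A_\rho$ grows by a factor of at most $e^{5\eta/2}$. Proposition 1 and Taylor's theorem give
$$\bar{\mathsf p}_{\rho_t}(Y_{t+1})\le\bar{\mathsf p}_{\rho_t}(Y_t)+\eta\langle G_t,\bar X_t\rangle+\frac{\eta^2}2e^{5\eta/2}A_{\rho_t}(Y_t). \tag{18}$$

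**Changing the link.** Fix $\lambda$ and $w$, and regard $c$ and $F_w(\lambda)$ as functions of $\rho$. Let $a=\sum_iw_i\phi'_\rho(\lambda_i-c)$ and $b=\sum_iw_i\phi''_\rho(\lambda_i-c)$, so that $0\le b\le\frac54a$. The heat equation $\partial_\rho f_\rho=\frac12f_\rho''$, together with (7) and (15), gives
$$\frac{dF_w}{d\rho}=\frac a2,\qquad \frac{dc}{d\rho}=\frac b{2a},\qquad \frac{da}{d\rho}=\frac12\sum_iw_i\phi_\rho'''(\lambda_i-c)-\frac{b^2}{2a}\ge-a .$$
Integrate over $[\rho_t,\rho_{t-1}]$, an interval of length $\eta^2$, and take expectations:
$$\bar{\mathsf p}_{\rho_{t-1}}(Y_t)-\bar{\mathsf p}_{\rho_t}(Y_t)\ge\tfrac12\big(1-e^{-\eta^2}\big)A_{\rho_t}(Y_t). \tag{19}$$

**Telescoping.** For $\eta\le1$ we have $e^{5\eta/2}\le1+12\eta$ and $1-e^{-\eta^2}\ge\eta^2-\eta^3/2$. Combining (18) and (19), and using $A_\rho\le5/4$, we obtain
$$\bar{\mathsf p}_{\rho_t}(Y_{t+1})-\bar{\mathsf p}_{\rho_{t-1}}(Y_t)\le\eta\langle G_t,\bar X_t\rangle+8\eta^3 .$$
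The endpoints are $\rho_0=2\log n$ and $\rho_T=0$. Proposition 1.3, with (17), (16) and (2), gives
$$\bar{\mathsf p}_{\rho_0}(0)\le1+2\log n+\tfrac12\log\frac{4\pi}{\log n},\qquad \bar{\mathsf p}_0(Y)\ge\lambda_{\max}(Y)-2.2 .$$
Summing over $t$ yields
$$\eta\bar R_T\le2\log n-\tfrac12\log\log n+4.5+8\eta^3T .$$
Dividing by $\eta$ proves (6). ∎

## Appendix C. Efficient computation of the sketch

In this appendix $C$ denotes a numerical constant, and $\tau=1/(2\log(en))$ as before.

### C.1 Polynomial approximation

For real $a$ and $|b|\le1$,
$$\operatorname{Re}\cosh(a+ib)=\cosh a\cos b\ge\tfrac12\cosh a .$$
So $\operatorname{sech}(a+ib)$ has positive real part and modulus at most $2\operatorname{sech}a$. Apply this to the identity in (17), where $\rho\le2\log n$, and to
$$\phi^s(z)=\frac1{\pi\tau}\int\psi(y)\operatorname{sech}\Big(\frac{z-y}\tau\Big)dy .$$
It follows that each link in Theorems 1 and 2 extends analytically, without zeros, to a neighborhood of the strip $|\operatorname{Im}z|\le\tau$. In particular, $\phi^{1/2}$ is analytic there. Using Lemma 2 and (16), we also get
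$$|\phi(z)|\le2n\,e^{\operatorname{Re}z}\ \text{ on the strip},\qquad \phi^{-1}(p)\le C\log(en)+2\log_+p. \tag{20}$$
All of these facts are immediate for $\phi=\exp$.

**Lemma 3.** *Let $g$ be real on $\mathbb R$ and analytic near the strip $|\operatorname{Im}z|\le\tau$, with $|g(z)|\le\Gamma e^{\operatorname{Re}z/2}$ on the strip. For $W\ge1$ and an integer $\ell\ge\sqrt W/\tau$, some polynomial $q$ of degree less than $\ell$ satisfies*
$$\sup_{[-W,0]}|g-q|\le C\,\Gamma\,\frac{\sqrt W}\tau\exp\Big(-\frac1{40}\Big(\frac{\ell\tau}{\sqrt W}\Big)^{2/3}\Big).$$

*Proof.* Let $z(\omega)=-\frac W2(1-\cos\omega)$. For $j\ge\ell$, the $j$th Chebyshev coefficient of $g$ on $[-W,0]$ is
$$b_j=\frac1\pi\int_{-\pi}^\pi g(z(\omega))\,e^{ij\omega}\,d\omega .$$
Set
$$\mu=\frac{j\tau}{\sqrt W}\ge1,\qquad \alpha_0=\min\Big\{\pi,\frac{\mu^{1/3}}{\sqrt W}\Big\},\qquad \beta_0=\frac\tau{W\alpha_0}\le\frac1{\sqrt W}.$$
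On the rectangle $\omega=\alpha+i\beta$ with $|\alpha|\le\alpha_0$ and $0\le\beta\le\beta_0$, we have
$$|\operatorname{Im}z|=\tfrac W2|\sin\alpha|\sinh\beta\le\tau,\qquad \operatorname{Re}z\le-\frac{W\alpha^2}{\pi^2}+\frac12 .$$
The second inequality also holds for all real $\omega=\alpha\in[-\pi,\pi]$.

Replace the segment $[-\alpha_0,\alpha_0]$ of the contour by the other three sides of the rectangle. On the top side, $|e^{ij\omega}|=e^{-j\beta_0}\le e^{-\mu^{2/3}}$. If $\alpha_0=\pi$, the vertical sides cancel by periodicity. Otherwise, $|g|\le C\Gamma e^{-\mu^{2/3}/(2\pi^2)}$ on the vertical sides and on the rest of $[-\pi,\pi]$. In both cases $|b_j|\le C\Gamma e^{-\mu^{2/3}/20}$. Let $q$ be the truncated Chebyshev series, and sum this bound over $j\ge\ell$. ∎

### C.2 Proof of Proposition 2

Let $\delta=\epsilon/8$, $\epsilon'=(\epsilon/12)^2$ and $W=1+2\|Y\|_\infty$. With probability at least $1-2\delta$, both $w_1\ge\delta^2$ and $\|u\|_2^2\le n/\delta$. We work on this event.

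By (9) and (20), $\lambda_1-c\le CL$. So $g(z)=\phi(z+\lambda_1-c)^{1/2}$ satisfies the hypothesis of Lemma 3 with $\Gamma=e^{CL}$. For $\ell$ as in the proposition, the lemma gives a polynomial $q$ of degree less than $\ell$ with
$$2\|u\|_2\sup_{[-W,0]}|g-q|\le\epsilon' .$$

The spectra of $Y-\lambda_1I$ and $J-\lambda_1I$ lie in $[-W,0]$. The Lanczos approximation is exact for polynomials of degree less than $\ell$ (Saad, 1992), meaning that $q(Y-\lambda_1I)u=Vq(J-\lambda_1I)V^Tu$. Therefore the vector
$$x':=V\phi(J-cI)^{1/2}V^Tu,$$
which uses the exact shift $c$, satisfies $\|x'-x\|_2\le\epsilon'$.

It remains to replace $c$ by $\tilde c$. Let $\nu_i$ be the eigenvalues of $J$, and let $v_i$ be the coordinates of $V^Tu$ in an orthonormal eigenbasis. The differences $\phi(\nu_i-\tilde c)-\phi(\nu_i-c)$ all have the same sign. Using $(\sqrt a-\sqrt b)^2\le|a-b|$, we get
$$\|\tilde x-x'\|_2^2\le\Big|\sum_iv_i^2\big(\phi(\nu_i-\tilde c)-\phi(\nu_i-c)\big)\Big|=\big|1-\|x'\|_2^2\big|\le3\epsilon' .$$
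Hence $\|\tilde x\tilde x^T-xx^T\|_1\le2\|\tilde x-x\|_2\le6\sqrt{\epsilon'}=\epsilon/2$. Outside the event the distance is at most $2$, which contributes at most $4\delta=\epsilon/2$ to the expectation. ∎
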